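# Exact worst-case rates of value iteration for concave aggregators with quadratic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider negative dynamic programs whose Koopmans aggregator is jointly concave, lies between two quadratic functions at zero continuation utility, and has marginal discount factors between $\underline\beta$ and $\overline\beta<1$. A bounded set of states must be reachable in one step. The certainty equivalent must be monotone, constant subadditive and, unless $\underline\beta=\overline\beta$, superhomogeneous. We compute the exact worst-case geometric rate $R$ of value iteration over this class, and show that no method inspecting only the first $n$ periods has a better one. As the larger quadratic coefficient $L$ grows, with the other constants fixed, the horizon $1/(1-R)$ is of order $\sqrt L$ for additive aggregators and for aggregators that are uniformly strongly concave at all levels of continuation utility. It is of order $L$ when $\underline\beta<\overline\beta$ and strong concavity is required only at zero continuation utility.

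**Keywords:** Negative Dynamic Programming; Recursive Utility; Value Iteration; Strong Concavity; Lower Bounds.

**JEL Classification:** C61, C63, D81

## 1 Introduction

Since Blackwell [1], the discount factor has served as the standard measure of how fast finite-horizon values approach the infinite-horizon one. It loses this role when returns are unbounded from below, as in the negative programs of Strauch [15], because the state may grow fast enough to offset discounting. For the recursive objectives introduced by Koopmans [9], convergence is then usually obtained from weighted norms (Boyd [3]) or from order methods such as Thompson's metric [16]. See [12] and, for recent existence and uniqueness results, [8] and [14].

Montrucchio and Privileggi [13] treat negative programs with non-additive aggregators in two ways. In the deterministic case they assume joint concavity, together with strong concavity either at zero continuation utility (their W.6) or at all its levels (their W.9). In the stochastic case they assume instead that the aggregator is convex at zero in continuation utility, and that it lies between two quadratics. Their Theorem 2 then makes the Bellman operator a contraction in Thompson's metric. If $\alpha_1$ and $L$ are the smaller and the larger coefficient of the current state in these quadratics, the modulus that the constants guarantee on an unbounded state space is at best $1-\alpha_1/L$.

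We ask how far concavity can improve this rate, and we answer the question exactly. We keep the quadratic bounds of [13], their bounded feasible selection, and a monotone, constant subadditive certainty equivalent. We replace convexity at zero by joint concavity, and in the non-additive case we require the certainty equivalent to be superhomogeneous. Let $\alpha_2$ be the smaller coefficient of the next state, and let the marginal discount factor range in $[\underline\beta,\overline\beta]$. The Bellman equation then has a unique nonpositive solution of quadratic growth, and the worst-case rate of value iteration is $\max\{\overline\beta,\rho\}$, where $\rho\in(0,1)$ solves

$$L(1-\rho)\left(1-\rho\,\underline\beta/\overline\beta\right)=\alpha_1+\alpha_2\,\rho/\overline\beta .$$

Theorems 1 and 2 prove a more general formula, which includes moduli of strong concavity. The lower bound holds for every method that inspects only the first $n$ periods of a date-dependent problem.

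For large $L$ the formula has two regimes. In the additive case $\underline\beta=\overline\beta$, concavity raises $1-\rho$ from order $1/L$ to order $1/\sqrt L$. Any fixed gap between $\underline\beta$ and $\overline\beta$ removes this gain. Assumption W.9 restores it, whereas W.6 does not even change the leading constant (Theorem 3 and Corollary 1).

The closest results that we know concern additive objectives. Lincoln and Rantzer [11] obtain geometric convergence by comparing the optimal cost with the stage cost, and our Proposition 1 is a variant of their argument. Grüne [7] gives tight horizon conditions for predictive control, and Granzotto et al. [6] give recent error bounds for value iteration. None of these exploits convexity of the costs. Square roots of condition numbers are familiar for quadratic problems [4]. They also appear for smooth, strongly convex costs in online optimization with predictions, where Li, Qu and Li [10] prove lower bounds for methods with limited lookahead. For quadratic switching costs, Goel et al. [5] and Zhang et al. [17] show that convexity together with quadratic growth yields a square-root dependence in competitive ratios.

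Our setting allows nonsmooth and non-additive aggregators, convex constraints and nonlinear certainty equivalents. The proof of the upper bound mixes a given plan with a safe one, a familiar device in convex dynamic programming (see, for instance, [2]). The gain comes from comparing two iterates at different states.

Section 2 sets up the model and computes the benchmark rate without concavity. Section 3 proves the upper bound, Section 4 constructs the matching examples, and Section 5 compares the two notions of strong concavity. Two auxiliary proofs are in the Appendix.

## 2 Preliminaries

Let $X$ be a nonempty convex subset of a Euclidean space, $Z$ a nonempty set of shocks, and $D:X\times Z\rightrightarrows X$ the feasible correspondence. The aggregator $W(x,y,z,\zeta)$ is real valued and defined for $y\in D(x,z)$ and $\zeta\le0$. The certainty equivalent $\mathbf M(z,\varphi)\le 0$ is defined for bounded $\varphi:Z\to\mathbb R_-$.

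Put $w(x)=1+\|x\|^2$. Denote by $\mathcal B_-$ and $\mathcal B_+$ the cones of nonpositive and nonnegative functions on $X\times Z$ for which $\|f\|_w=\sup|f|/w$ is finite. The Bellman operator is

$$(\mathbf Bf)(x,z)=\sup_{y\in D(x,z)}W\big(x,y,z,\mathbf M(z,f(y,\cdot))\big),\qquad f\in\mathcal B_- .$$

Throughout, the constants satisfy

$$0<\alpha_1<L,\qquad 0\le\alpha_2\le L,\qquad 0\le\underline\beta\le\overline\beta<1,\qquad \overline\beta>0,$$

and we write $\eta=\underline\beta/\overline\beta$. The basic assumptions are the following.

**A. 1** *There are $m\ge0$ and points $\bar x,\bar y$ such that, whenever $y\in D(x,z)$,*
$$-m-L\left(\|x\|^2+\|y\|^2\right)\le W(x,y,z,0)\le-\alpha_1\|x-\bar x\|^2-\alpha_2\|y-\bar y\|^2 ;$$

**A. 2** *there are a map $d:X\to X$ and a number $N$ with $d(x)\in D(x,z)$ and $\|d(x)\|^2\le N$ for all $(x,z)$;*

**A. 3** *for $\zeta_2\le\zeta_1\le0$,*
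$$\underline\beta(\zeta_1-\zeta_2)\le W(x,y,z,\zeta_1)-W(x,y,z,\zeta_2)\le\overline\beta(\zeta_1-\zeta_2);$$

**A. 4** *$\mathbf M(z,\cdot)$ is monotone, $\mathbf M(z,0)=0$, and $\mathbf M(z,\varphi-c)\ge\mathbf M(z,\varphi)-c$ for all constants $c\ge0$.*

These correspond to B.1, B.3, B.4, B.6, B.9, W.7 and part of B.7 in [13], where $L$ is called $n_2$. We need no topological assumptions. When $\eta=1$, A.3 says that the aggregator is additive: $W=u(x,y,z)+\overline\beta\zeta$.

All proofs are carried out in terms of costs. Define

$$C(x,y,z,\xi)=-W(x,y,z,-\xi),\qquad \widehat{\mathbf M}(z,\varphi)=-\mathbf M(z,-\varphi),\qquad \mathbf Tf=-\mathbf B(-f).$$

Then $C\ge0$ and $(\mathbf Tf)(x,z)=\inf_{y\in D(x,z)}C(x,y,z,\widehat{\mathbf M}(z,f(y,\cdot)))$ for $f\in\mathcal B_+$. We shall often use the inequalities

$$\|p+p'\|^2\le\frac{\|p\|^2}{\lambda}+\frac{\|p'\|^2}{1-\lambda},\qquad \|p-p'\|^2\ge\lambda\|p\|^2-\frac{\|p'\|^2}{1-\lambda},\qquad 0<\lambda<1. \tag{1}$$

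The first follows from convexity of the squared norm, and the second from the first.

**Lemma 1** *Assume A.1–4. For every $\lambda\in(0,1)$ there is $k_1\ge0$ such that*

$$C(x,y,z,\xi)\ge\lambda^2\left(\alpha_1\|x\|^2+\alpha_2\|y\|^2\right)+\underline\beta\xi-k_1. \tag{2}$$

*Moreover,*

$$C(x,d(x),z,\xi)\le L\|x\|^2+\overline\beta\xi+m+LN. \tag{3}$$

*The operator $\mathbf T$ is a monotone self-map of $\mathcal B_+$. It preserves the bound $f\le L\|x\|^2+k_0$, where $k_0=(m+(1+\overline\beta)LN)/(1-\overline\beta)$.*

**Proof.** Both inequalities follow from A.1–3, using (1) and $k_1=(\alpha_1\|\bar x\|^2+\alpha_2\|\bar y\|^2)/(1-\lambda)$. Monotonicity is clear. By A.4, $\widehat{\mathbf M}(z,\varphi)\le\sup\varphi$, so that (3) gives

$$0\le(\mathbf Tf)(x,z)\le L\|x\|^2+m+LN+\overline\beta\sup_{z'}f(d(x),z').$$

The remaining claims follow. ■

The finite-horizon values $v_n=\mathbf B^n0$ therefore decrease to a function $v^*\in\mathcal B_-$. We write $V=-v^*$. The *rate* of a model is

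$$\limsup_{n\to\infty}\|v_n-v^*\|_w^{1/n}.$$

The *worst-case rate* of a class of models is the supremum of their rates. In a class, the constants $\alpha_1,\alpha_2,L,\underline\beta,\overline\beta$ and any moduli of concavity are fixed, while all other data are free.

Assumptions A.1–4 alone do not determine the solution of the Bellman equation.

**Example 1** *Let $X=D(x)=\mathbb R_+$, with no shocks. Take $\underline\beta=0$, $g=\overline\beta^{-1/2}$ and*

$$C(x,y,\xi)=\max\{\alpha_1x^2+\alpha_2y^2,\ \overline\beta\xi\}+(L-\alpha_1)x^2\,\mathbf 1_{\{y\ne gx\}} .$$

*Let $\alpha_1+\alpha_2/\overline\beta\le P\le L$. With continuation cost $Py^2$, the choice $y=gx$ costs $Px^2$ and any other choice costs at least $Lx^2$. Hence all these functions $Px^2$ are fixed points of $\mathbf T$.*

In [13] this is excluded by convexity at zero and subhomogeneity (their B.5 and B.7), namely

$$W(x,y,z,t\zeta)\le tW(x,y,z,\zeta)+(1-t)W(x,y,z,0),\qquad \mathbf M(z,t\varphi)\le t\,\mathbf M(z,\varphi) \tag{4}$$

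for $t\in[0,1]$. The next result, proved in Appendix A.1, is our benchmark.

**Proposition 1** *The worst-case rate under A.1–4 and (4) is $\max\{\overline\beta,\hat\rho\}$, where*

$$\hat\rho=\frac{L-\alpha_1}{L+\alpha_2/\overline\beta}.$$

*It is attained by a deterministic additive model with one state variable.*

The order $1/L$ of the gap in the Thompson modulus thus cannot be improved under the hypotheses of [13, Section 4].

## 3 Concave aggregators

We now drop (4). Fix moduli $\sigma_1\in[0,\alpha_1]$ and $\sigma_2\in[0,\alpha_2]$, and add the following assumptions.

**C. 1** *For every $z$, the set $D_z=\{(x,y):y\in D(x,z)\}$ is convex, and*
$$(x,y,\zeta)\longmapsto W(x,y,z,\zeta)+\sigma_1\|x\|^2+\sigma_2\|y\|^2$$
*is concave on $D_z\times\mathbb R_-$;*

**C. 2** *if $\eta<1$, then $\mathbf M$ is superhomogeneous: $\mathbf M(z,t\varphi)\ge t\,\mathbf M(z,\varphi)$ for $t\in[0,1]$.*

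With $\sigma_1=\sigma_2=0$, C.1 is plain joint concavity. Otherwise it is assumption W.9 of [13], with moduli $2\sigma_1$ and $2\sigma_2$. Given A.4, condition C.2 holds for every concave certainty equivalent and for every positively homogeneous one.

**Remark 1** *An upper semicontinuous aggregator that satisfies both C.1 and (4) has the form $u(x,y,z)+\beta(z)\zeta$ (see Appendix A.2). All other concave aggregators therefore lie outside the stochastic theory of [13].*

For $r\in[0,1)$ and $j\in\{0,1\}$, set

$$\Phi_j(r)=\frac{\alpha_1+\alpha_2r/\overline\beta}{(1-r)(1-\eta r)}+j\,\frac{\sigma_1r^2+\sigma_2r/\overline\beta}{(1-r)^2}. \tag{5}$$

Each $\Phi_j$ is continuous and increases strictly from $\alpha_1$ to $\infty$. Define $\rho\in(0,1)$ and $R$ by

$$\Phi_1(\rho)=L,\qquad R=\max\{\overline\beta,\rho\}.$$

Our tool is a comparison between $f,h\in\mathcal B_+$ in which $f$ is evaluated at a displaced state:

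$$f\big((1-\varepsilon)x+\varepsilon p,\,z\big)\le(1-\theta\varepsilon)\,h(x,z)+\varepsilon\left(\gamma\|x\|^2+K\|p\|^2+E\right)\quad\forall x,p\in X,\ z\in Z. \tag{6}$$

The next lemma shows that one application of $\mathbf T$ reduces $\varepsilon$ by a factor $r$. The idea is best seen with $p=0$. The state $(1-r\varepsilon)x$ is a mixture of $x$ and $(1-r)x$, and the safe move $d$ is used only from the second of these states. Its cost is then of order $L(1-r)^2\|x\|^2$, which is where the square root comes from.

**Lemma 2** *Assume A.1–4 and C.1–2. Let $r\in(\overline\beta,1)$, $\lambda\in(0,1)$ and $j\in\{0,1\}$ satisfy $\lambda^3\Phi_j(r)\ge L$. Put*

$$\theta=\frac{1-\eta}{1-\eta r},\qquad \tau=\frac{1-r}{1-\eta r},\qquad \gamma=\frac{\lambda^2(\tau\alpha_2+j\sigma_2)}{\overline\beta},$$

$$k_2=\frac{L+\sigma_1}{1-\lambda},\qquad k_3=k_1+m+LN+\frac{\sigma_2N}{1-\lambda},$$

*and suppose that*

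$$rK\ge k_2,\qquad (r-\overline\beta)E\ge k_3+\overline\beta KN. \tag{7}$$

*Let $0<\varepsilon\le1$, with $\varepsilon\le1-\lambda$ if $j=1$. If (6) holds for $(f,h,\varepsilon)$, then it holds for $(\mathbf Tf,\mathbf Th,r\varepsilon)$.*

**Proof.** We have $\theta,\tau\in[0,1]$ and

$$1-\theta r=\tau,\qquad \overline\beta(1-\theta)=\underline\beta\tau . \tag{8}$$

Multiplying $\lambda^3\Phi_j(r)\ge L$ by $(1-r)^2/\lambda$ gives

$$\frac{L(1-r)^2}{\lambda}\le\lambda^2\left(\tau\alpha_1+j\sigma_1r^2\right)+r\gamma. \tag{9}$$

Fix $x,p\in X$, $z\in Z$ and $y\in D(x,z)$. Define

$$x'=(1-r)x+rp,\qquad y'=d(x'),\qquad \xi=\widehat{\mathbf M}(z,h(y,\cdot)),\qquad \xi'=(1-\theta)\xi+\gamma\|y\|^2,$$

and let $(x_\varepsilon,y_\varepsilon)=(1-\varepsilon)(x,y)+\varepsilon(x',y')$. This pair lies in $D_z$, and $x_\varepsilon=(1-r\varepsilon)x+r\varepsilon p$.

Apply (6) to the points $y,y'$, and then use A.4 and C.2. The latter is not needed when $\eta=1$, since $\theta=0$ in that case. We obtain

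$$\widehat{\mathbf M}(z,f(y_\varepsilon,\cdot))\le(1-\theta\varepsilon)\xi+\varepsilon\left(\gamma\|y\|^2+KN+E\right)=(1-\varepsilon)\xi+\varepsilon\xi'+\varepsilon(KN+E).$$

By A.3 and C.1 it follows that

$$(\mathbf Tf)(x_\varepsilon,z)\le(1-\varepsilon)C(x,y,z,\xi)+\varepsilon\left[C(x',y',z,\xi')-G\right]+\varepsilon\overline\beta(KN+E), \tag{10}$$

where $G=(1-\varepsilon)(\sigma_1\|x-x'\|^2+\sigma_2\|y-y'\|^2)$.

We estimate the square bracket. Since $1-\varepsilon\ge j\lambda$ and $x-x'=r(x-p)$, (1) yields

$$G\ge j\lambda^2\left(\sigma_1r^2\|x\|^2+\sigma_2\|y\|^2\right)-\frac{\sigma_1\|p\|^2+\sigma_2N}{1-\lambda}.$$

By (3), (1) and (8),

$$C(x',y',z,\xi')\le\frac{L(1-r)^2}{\lambda}\|x\|^2+\frac{L\|p\|^2}{1-\lambda}+\underline\beta\tau\xi+\overline\beta\gamma\|y\|^2+m+LN .$$

Subtract the first estimate from the second. Using (9), the definition of $\gamma$, and finally (2) with $\tau\le1$, we get

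$$\begin{aligned}
C(x',y',z,\xi')-G&\le\tau\left[\lambda^2\left(\alpha_1\|x\|^2+\alpha_2\|y\|^2\right)+\underline\beta\xi\right]+r\gamma\|x\|^2+k_2\|p\|^2+k_3-k_1\\
&\le\tau\,C(x,y,z,\xi)+r\gamma\|x\|^2+k_2\|p\|^2+k_3 .
\end{aligned}$$

Insert this in (10). By (8), $1-\varepsilon+\varepsilon\tau=1-\theta r\varepsilon$. Hence (7) gives

$$(\mathbf Tf)(x_\varepsilon,z)\le(1-\theta r\varepsilon)\,C(x,y,z,\xi)+r\varepsilon\left(\gamma\|x\|^2+K\|p\|^2+E\right).$$

The left-hand side does not depend on $y$. Taking the infimum over $y\in D(x,z)$ completes the proof. ■

**Theorem 1** *Under A.1–4 and C.1–2, $v^*$ is the only fixed point of $\mathbf B$ in $\mathcal B_-$. For every $r\in(R,1)$ there is a number $c$, depending only on $r$ and on the constants in the assumptions, such that*

$$\|\mathbf B^nf-v^*\|_w\le c\,(1+\|f\|_w)\,r^n\qquad\forall f\in\mathcal B_-,\ n\ge0 .$$

**Proof.** As $\Phi_1(r)>L$, we can choose $\lambda\in(0,1)$ with $\lambda^3\Phi_1(r)\ge L$. Next choose $r_0\in[r,1)$ with $\lambda^3\Phi_0(r_0)\ge L$, and an integer $n_0$ with $r_0^{n_0}\le1-\lambda$.

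Let $(\theta_0,\gamma_0)$ and $(\theta_1,\gamma_1)$ be the parameters of Lemma 2 for $(r_0,j=0)$ and for $(r,j=1)$, respectively. Since $\theta$ is nondecreasing and $\tau$ is nonincreasing in $r$, we have $\theta_0\ge\theta_1$ and $\gamma_0\le\gamma_1$. Thus (6) with $(\theta_0,\gamma_0)$ implies (6) with $(\theta_1,\gamma_1)$.

Given $f\in\mathcal B_+$, put

$$K=\|f\|_w+\frac{k_2}{r},\qquad E=\|f\|_w+\frac{k_3+\overline\beta KN}{r-\overline\beta}.$$

Then (7) holds for both $r$ and $r_0$. Moreover, (6) holds for $(f,0,1)$, because $f(p,z)\le K\|p\|^2+E$.

Apply Lemma 2 with $(r_0,j=0)$ for the first $n_0$ steps and with $(r,j=1)$ afterwards. This gives (6) for $(\mathbf T^nf,\mathbf T^n0,\varepsilon_n)$, where $\varepsilon_n\le(r_0/r)^{n_0}r^n$. Setting $p=x$ and using monotonicity, we find

$$0\le\mathbf T^nf-\mathbf T^n0\le c'(1+\|f\|_w)\,r^n w, \tag{11}$$

with $c'$ independent of $f$ and $n$.

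Since $\mathbf T^n0\uparrow V$, monotonicity gives $V\le\mathbf TV\le\mathbf T^nV$ for $n\ge1$. By (11), $\mathbf T^nV\to V$, so $\mathbf TV=V$. Now apply (11) to both $f$ and $V$, noting that $\|V\|_w\le L+k_0$. This proves the stated estimate, which in turn implies uniqueness. ■

**Remark 2** *The function $v^*$ is also the value of the sequential problem. Define the partial returns $U_n$ of a contingent plan as in [13, eq. (24)], for plans along which the arguments of $\mathbf M$ are bounded. The total return is $\lim_n U_n$, and monotonicity gives $U_n\le v_n$. Conversely, choose at each $(x,z)$ an action that attains the supremum in $\mathbf Bv^*$ within $\varepsilon$. By A.3–4 and induction, the resulting stationary plan satisfies $U_n\ge v^*-\varepsilon/(1-\overline\beta)$ for all $n$.*

## 4 Lower bounds

We call a model *dated* if

$$X=D(x,t)=\mathbb R_+,\qquad Z=\{0,1,2,\dots\},\qquad \mathbf M(t,\varphi)=\varphi(t+1).$$

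Such a model is deterministic, and its shock is the calendar date. It satisfies A.2 with $d=0$, as well as A.4 and C.2. If its aggregator does not depend on $t$, we call it *stationary* and omit the date.

In our examples the cost is the larger of two branches, one with discount factor $\underline\beta$ and one with $\overline\beta$. The first branch secures the lower bound on costs required by A.1. The second is active along a path that grows almost fast enough to cancel discounting.

Given $r\in(\overline\beta,1)$, put

$$g=\sqrt{r/\overline\beta}>1,\qquad q_t=g^t,$$

so that $\overline\beta g^2=r$ and $\underline\beta g^2=\eta r$. The next lemma measures how slowly an error at date $n$ fades along the path $(q_t)$.

**Lemma 3** *Let $P$ be a number such that*

$$\Delta=(1-\eta r)P-\alpha_1-\alpha_2r/\overline\beta>0,$$

*and put $m_1=(1-\overline\beta)\Delta/2$. Suppose that a dated model satisfies A.1, A.3 and*

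$$C(q_t,q_{t+1},t,\xi)=\max\left\{m_1+\alpha_1q_t^2+\alpha_2q_{t+1}^2+\underline\beta\xi,\ \ (1-r)Pq_t^2+\overline\beta\xi\right\} \tag{12}$$

*for all $t$ and $\xi$. If $f\in\mathcal B_+$ and $f(q_n,n)\le(P-\Delta/2)q_n^2$, then*

$$(\mathbf T^nf)(1,0)\le P-r^n\Delta/2 .$$

**Proof.** Suppose that $h(q_{t+1},t+1)\le(P-\delta)q_{t+1}^2$, with $0\le\delta\le\Delta/2$. Evaluate (12) at $\xi=h(q_{t+1},t+1)$. As $q_t\ge1$, the first entry is at most

$$\left(m_1+\alpha_1+\alpha_2r/\overline\beta+\eta rP\right)q_t^2=(P-\Delta+m_1)q_t^2\le(P-\Delta/2)q_t^2 .$$

The second entry is at most $(P-r\delta)q_t^2$. Hence $(\mathbf Th)(q_t,t)\le(P-r\delta)q_t^2$. The claim follows by backward induction from $\delta=\Delta/2$. ■

**Theorem 2** *Fix any admissible constants $\alpha_1,\alpha_2,\sigma_1,\sigma_2,L,\underline\beta,\overline\beta$. Let either $r=\overline\beta$ or $\overline\beta<r<\rho$. There are $c>0$ and dated models $W,W^{(1)},W^{(2)},\dots$ with the following properties:*

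i) *all of them satisfy A.1–4 and C.1–2, with these constants and a common $m$;*

ii) *$W^{(n)}$ coincides with $W$ at all dates $t<n$;*

iii) *if $v_n$ and $v^*$ refer to $W$, and $v^{(n)}$ is the value function of $W^{(n)}$, then*
$$v_n(1,0)\ge v^{(n)}(1,0)\ge v^*(1,0)+c\,r^n\qquad\forall n\ge1 .$$

*Consequently, the worst-case rate under A.1–4 and C.1–2 is exactly $R$. Moreover, any estimate of the value at $(1,0)$ that depends on the aggregator only through the dates $t<n$ has an error of at least $cr^n/2$ in one of the models $W$ and $W^{(n)}$.*

**Proof.** Write $V^{(n)}=-v^{(n)}$, and let $\mathbf T$ be the cost operator of $W$. Once (i) and (ii) hold, Theorem 1 gives

$$V^{(n)}(1,0)=(\mathbf T^nV^{(n)})(1,0)\ge(\mathbf T^n0)(1,0). \tag{13}$$

This is the first inequality in (iii).

For $r=\overline\beta$, take $C=2+\alpha_1x^2+\alpha_2y^2+\overline\beta\xi$. Obtain $C^{(n)}$ by replacing the constant $2$ with $1$ at the dates $t\ge n$. The choice $y=0$ is always optimal, and the two values at $(1,0)$ differ by $\overline\beta^n/(1-\overline\beta)$.

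Now let $\overline\beta<r<\rho$, and define

$$P=\frac{L(1-r)^2-\sigma_1r^2-\sigma_2r/\overline\beta}{1-r},\qquad Q=2L(1-r)+2\sigma_1r .$$

The number $\Delta$ of Lemma 3 equals $(1-r)(1-\eta r)(L-\Phi_1(r))$, which is positive. Also,

$$(1-r)(Q-P)=L(1-r)^2+\sigma_1(2r-r^2)+\sigma_2r/\overline\beta>0. \tag{14}$$

Let $\ell_t(x)=Pq_t^2+Qq_t(x-q_t)$ and $C=\max\{C_1,C_2\}$, where

$$\begin{aligned}
C_1(x,y,\xi)&=m_1+\alpha_1x^2+\alpha_2y^2+\underline\beta\xi,\\
C_2(x,y,t,\xi)&=\ell_t(x)+\sigma_1(x-q_t)^2+\sigma_2(y-q_{t+1})^2+\overline\beta\big(\xi-\ell_{t+1}(y)\big).
\end{aligned}$$

Let $C^{(n)}$ equal $C$ at the dates $t<n$ and $C_1$ at the dates $t\ge n$.

We first verify (i). Assumption A.3 is clear. Each branch remains convex after subtracting $\sigma_1x^2+\sigma_2y^2$, so C.1 holds. Expanding $C_2$ and using (14) gives the identity

$$C_2(x,y,t,0)=Lx^2-(L-\sigma_1)\big(x-(1-r)q_t\big)^2+\sigma_2y^2-(2\sigma_2+\overline\beta Q)\,q_{t+1}y .$$

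Since $y\ge0$, this is at most $L(x^2+y^2)$. Together with the form of $C_1$, this proves A.1 with $m=m_1$ and $\bar x=\bar y=0$.

Next we bound $V$ from below. Put $f(x,t)=\max\{\ell_t(x),0\}$. Since

$$\ell_t(x)=Qq_tx-(Q-P)q_t^2\le\frac{Q^2x^2}{4(Q-P)},$$

we have $f\in\mathcal B_+$. For every $y$, the inequality $f(y,t+1)\ge\ell_{t+1}(y)$ implies $C_2(x,y,t,f(y,t+1))\ge\ell_t(x)$. Hence $\mathbf Tf\ge f$. By Theorem 1, $V=\lim_n\mathbf T^nf\ge f$, and in particular $V(1,0)\ge P$.

Finally we bound $V^{(n)}$ from above. From date $n$ onwards the choice $y=0$ is optimal in $W^{(n)}$. As $\alpha_1\le P-\Delta$,

$$V^{(n)}(q_n,n)=\alpha_1q_n^2+\frac{m_1}{1-\underline\beta}\le(\alpha_1+\Delta/2)q_n^2\le(P-\Delta/2)q_n^2 .$$

The cost $C$ satisfies (12). Lemma 3 and (13) therefore yield $V^{(n)}(1,0)\le P-r^n\Delta/2$, which proves (iii) with $c=\Delta/2$.

The worst-case rate is at least $R$ by (iii), and at most $R$ by Theorem 1. An estimate of the kind described takes the same value in $W$ and in $W^{(n)}$, which gives the last claim. ■

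For example, let $\sigma_1=\sigma_2=0$. Evaluating (5) at $r=\overline\beta$ shows that the worst-case rate equals Blackwell's rate $\overline\beta$ if and only if

$$L(1-\overline\beta)(1-\underline\beta)\le\alpha_1+\alpha_2 .$$

## 5 Strongly concave aggregators

Theorems 1 and 2 give the exact effect of strong concavity when it holds at every level of continuation utility. The existence theorem of [13] uses the weaker assumption W.6, which concerns only $\zeta=0$. We impose it with moduli matching the growth constants in A.1.

**C. 3** *For every $z$, the function $W(x,y,z,0)+\alpha_1\|x\|^2+\alpha_2\|y\|^2$ is concave on $D_z$.*

The next theorem supplies slowly converging models that satisfy C.3. It also shows that, when $\sigma_1=\sigma_2=0$, dates are not needed to approach the worst-case rate of value iteration.

**Theorem 3** *Let $\sigma_1=\sigma_2=0$ and $r\in(\overline\beta,1)$.*

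i) *If $\Phi_0(r)<L$, there is a stationary model satisfying A.1–4 and C.1–2 such that $v_n(1)-v^*(1)\ge cr^n$ for some $c>0$ and all $n$.*

ii) *The model can be chosen to satisfy C.3 as well, provided that*
$$\Phi_0(r)<L_r:=\left(\frac{(1-r)^2}{\alpha_1}+\frac{r^2}{L-\alpha_1}\right)^{-1}.$$

**Proof.** Set $(A,H)=(L,0)$ in case (i) and $(A,H)=(L_r,L-\alpha_1)$ in case (ii). With $P=(1-r)A$, the number $\Delta$ of Lemma 3 equals $(1-r)(1-\eta r)(A-\Phi_0(r))>0$. Writing $b_+=\max\{b,0\}$, let $C=\max\{C_1,C_2\}$, where

$$\begin{aligned}
C_1(x,y,\xi)&=m_1+\alpha_1x^2+\alpha_2y^2+H\,(x-y/g)_+^2+\underline\beta\xi,\\
C_2(x,y,\xi)&=A\,(x-ry/g)_+^2+\overline\beta\xi .
\end{aligned}$$

Assumptions A.3 and C.1 are immediate, and so is A.1 in case (i).

In case (ii), note that $(x-ry/g)_+\le(1-r)x+r(x-y/g)_+$. The Cauchy–Schwarz inequality then gives

$$L_r\,(x-ry/g)_+^2\le\alpha_1x^2+H\,(x-y/g)_+^2 .$$

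Hence $C(\cdot,\cdot,0)=C_1(\cdot,\cdot,0)$, which proves both A.1 and C.3.

In either case, put $\hat y=y/g$. From $x\le(x-r\hat y)_++r\hat y$ and (1) with $\lambda=1-r$, we obtain

$$C_2(x,y,Py^2)=A\left[(x-r\hat y)_+^2+r(1-r)\hat y^2\right]\ge A(1-r)x^2=Px^2 .$$

Thus $\mathbf Tf\ge f$ for $f(x)=Px^2$, and Theorem 1 gives $V(1)\ge P$. On the other hand, (12) holds, so Lemma 3 gives $(\mathbf T^n0)(1)\le P-r^n\Delta/2$. ■

When $\underline\beta>0$, the model in (ii) satisfies the assumptions W.1–8 of the deterministic theory in [13]. We can now compare all the classes. Put

$$a=\alpha_1+\alpha_2/\overline\beta,\qquad s=\sigma_1+\sigma_2/\overline\beta .$$

**Corollary 1** *Assume A.1–4 and let $L\to\infty$, with the other constants fixed. In each of the following classes, one minus the worst-case rate is asymptotically equivalent to the quantity shown.*

| | Further assumptions | $1-\text{rate}$ |
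|---|---|---|
| (a) | condition (4) | $a/L$ |
| (b) | C.1–2, with $\eta<1$ and $s=0$ | $a/((1-\eta)L)$ |
| (c) | C.1–3, with $\eta<1$ and $s=0$ (the case of W.6) | $a/((1-\eta)L)$ |
| (d) | C.1–2, with $\eta<1$ and $s>0$ (the case of W.9) | $\sqrt{s/L}$ |
| (e) | C.1, with $\eta=1$ (the additive case) | $\sqrt{(a+s)/L}$ |

**Proof.** Line (a) follows from Proposition 1.

As $L\to\infty$ we have $\rho\to1$, so that eventually $R=\rho$. By (5),

$$L(1-\rho)^2=\frac{1-\rho}{1-\eta\rho}\left(\alpha_1+\alpha_2\rho/\overline\beta\right)+\sigma_1\rho^2+\sigma_2\rho/\overline\beta .$$

The right-hand side tends to $s$ if $\eta<1$, and to $a+s$ if $\eta=1$. With Theorem 2, this proves (d) and (e). If $s=0$ and $\eta<1$, dividing by $1-\rho$ gives $L(1-\rho)\to a/(1-\eta)$, which is (b).

The class in (c) is contained in the class in (b), so only a lower bound on its rate is needed. Fix $\kappa>a/(1-\eta)$ and put $r=1-\kappa/L$. Then

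$$\frac{\Phi_0(r)}{L}\to\frac{a}{(1-\eta)\kappa}<1,\qquad \frac{L_r}{L}=\left(\frac{\kappa^2}{\alpha_1L}+\frac{r^2L}{L-\alpha_1}\right)^{-1}\to1 .$$

For large $L$, Theorem 3(ii) thus provides a model with rate at least $1-\kappa/L$. Letting $\kappa\downarrow a/(1-\eta)$ proves (c). ■

Two questions remain open. In class (c) we have determined the rate only to leading order in $L$. When $s>0$, our matching examples depend on the date, and we do not know whether stationary deterministic models can approach the same rate $R$.

## A Appendix

### A.1 Proof of Proposition 1

Fix $r\in(\max\{\overline\beta,\hat\rho\},1)$. Since $r>\hat\rho$, there is $\lambda\in(0,1)$ such that

$$(1-r)L\le\lambda^2\left(\alpha_1+\alpha_2r/\overline\beta\right).$$

Put $\gamma=\lambda^2\alpha_2/\overline\beta$ and $E=(k_0+k_1)/(r-\overline\beta)$. Let $f,h\in\mathcal B_+$ with $f\le L\|x\|^2+k_0$, and let $0<\varepsilon\le1$. We claim that

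$$(1-\varepsilon)f\le h+\varepsilon\left(\gamma\|x\|^2+E\right)\ \Longrightarrow\ (1-r\varepsilon)\mathbf Tf\le\mathbf Th+r\varepsilon\left(\gamma\|x\|^2+E\right). \tag{15}$$

Take $y\in D(x,z)$, and write $\xi_f=\widehat{\mathbf M}(z,f(y,\cdot))$ and $\xi_h=\widehat{\mathbf M}(z,h(y,\cdot))$. By subhomogeneity and A.4,

$$(1-\varepsilon)\xi_f\le\xi_h+\varepsilon\left(\gamma\|y\|^2+E\right).$$

The first condition in (4) and A.3 then give

$$(1-\varepsilon)C(x,y,z,\xi_f)+\varepsilon C(x,y,z,0)\le C(x,y,z,\xi_h)+\varepsilon\overline\beta\left(\gamma\|y\|^2+E\right).$$

When (2) is applied to $C(x,y,z,0)$, the terms in $\|y\|^2$ cancel. Taking infima over $y$, we get

$$(1-\varepsilon)\mathbf Tf\le\mathbf Th+\varepsilon\left(k_1+\overline\beta E-\lambda^2\alpha_1\|x\|^2\right).$$

By Lemma 1, $(1-r)\varepsilon\mathbf Tf\le\varepsilon\left((1-r)L\|x\|^2+k_0\right)$. Adding these two inequalities proves (15).

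Now iterate (15), starting from $f=\mathbf T^i0$, $h=0$ and $\varepsilon=1$, and then let $i\to\infty$. This yields

$$0\le V-\mathbf T^n0\le r^n\left(V+\gamma\|x\|^2+E\right).$$

Hence the rate is at most $\max\{\overline\beta,\hat\rho\}$.

For the converse, take $X=D(x)=\mathbb R_+$ with no shocks, $g=(\hat\rho/\overline\beta)^{1/2}$, and

$$C(x,y,\xi)=1+\alpha_1x^2+\alpha_2y^2+(L-\alpha_1)x^2\,\mathbf 1_{\{y\ne gx\}}+\overline\beta\xi .$$

This cost is lower semicontinuous, and the model satisfies A.1–4 and (4). When $\alpha_2>0$, it also satisfies all of B.1–9 in [13].

Only the choices $y=0$ and $y=gx$ matter. Since $\alpha_1+\alpha_2g^2=(1-\hat\rho)L$, induction gives

$$(\mathbf T^n0)(x)=(1-\hat\rho^{\,n})Lx^2+\frac{1-\overline\beta^n}{1-\overline\beta}.$$

The rate of this model is $\max\{\overline\beta,\hat\rho\}$. ■

### A.2 Concavity together with convexity at zero

We prove the claim of Remark 1. Fix $z$, and write $W(e,\zeta)$ for $e\in D_z$. Concavity turns the first inequality in (4) into an equality, so that $W(e,\zeta)=u(e)+\beta(e)\zeta$.

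Let $e=(1-t)e''+te'$, with $e',e''\in D_z$ and $0<t<1$. By concavity,

$$W(e,t\zeta)\ge(1-t)W(e'',0)+tW(e',\zeta).$$

Dividing by $t\zeta<0$ and letting $\zeta\to-\infty$, we get $\beta(e)\le\beta(e')$. Hence $\beta$ is constant on every open segment in $D_z$.

A finite, concave and upper semicontinuous function is continuous along closed segments. Therefore $\beta=W(\cdot,0)-W(\cdot,-1)$ is constant on closed segments as well, and so on all of $D_z$. ■
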